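# A sharp threshold for the strength of weak players in Big Boss and clan games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Big Boss game the Shapley value may pay a weak player more than the core allows. We ask how much bargaining weight the boss needs, or how large a clan must replace the boss, to prevent this. The game is drawn uniformly from all normalized Big Boss games with $m$ weak players, and $m\to\infty$. We prove that the least stabilizing weight is asymptotic to $m^2/\log m$. At weight $m^2/(\log m+x)$, the probability of stability tends to $\exp(-e^x)$. Hence the Shapley value of a uniformly random monotonic clan game with $n$ players leaves the core when the number of weak players passes $\sqrt{(n\log n)/2}$. For fixed weights at least 1, and for weights growing as $o(m^2/\log m)$, we find the logarithm of the probability of stability to first order. In particular, the ordinary Shapley value is stable with probability $(5/7+o(1))^{2^m}$. The projected Shapley value has its own transition at half the critical weight. For uniformly random total Big Boss games, the stability threshold has the same location and $5/7$ becomes $2/3$.

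**Key words:** Big Boss games, clan games, Shapley value, core, random games, sharp threshold

**AMS Subject classification:** 91A12, 60C05, 06A07

## 1 Introduction

Big Boss games (Muto et al., 1988) model cooperation that depends on one veto player, such as the informed trader in an information market (Muto et al., 1989). In clan games (Potters et al., 1989), a group of players holds the veto. In both classes the core gives each remaining, or weak, player at most his marginal contribution to the grand coalition. The Shapley value need not respect this bound.

Guardiola and Meca (2025) measure the discrepancy by projecting the Shapley value of a Big Boss game onto a diagonal of the core. They prove that the projection gives weak players at least half of their marginal contributions. In their simulations, with up to eleven players, it gives them the whole amount increasingly often. They read this as evidence that weak players gain strength with their number, and they propose clan games as a next case to study.

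Clan games make this idea quantitative: *how many veto players does it take to outweigh $m$ weak players?* A clan of size $r$ acts on the Shapley value as a single boss of weight $r$. We therefore define the strength of the weak players as the least weight of the boss that puts the weighted Shapley value in the core. Monderer et al. (1992) showed that every core allocation is a weighted value for some weight system. Here all weak players keep weight one.

We prove that, under the uniform distribution, the strength of $m$ weak players is asymptotic to $m^2/\log m$, and we find its limit law. We also determine how unlikely stability is far below this threshold, and we locate the transition of the projected value. The uniform distribution differs from the level-by-level generator of Guardiola and Meca, about which we make no claim.

The proofs concern random linear extensions of the Boolean lattice, through the order polytope of Stanley (1986). Sha and Kleitman (1987) and Brightwell and Tetali (2003) estimated the number of these extensions. Those estimates are governed by coalitions of size about $m/2$. Our threshold is decided by coalitions of size about $\log m$, and it requires estimates for individual levels. We borrow the use of the FKG inequality for random orders from Shepp (1982), and the use of log-concavity and conditional intervals from Kahn and Yu (1998) and Aires and Kahn (2025). Kozma et al. (2021) study the analogous question of typical structure for metric spaces.

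Section 2 fixes notation, and Section 3 defines the strength of the weak players. Section 4 states the limit theorems, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Preliminaries on cooperative games

A TU-game on a finite set $N$ is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Write $x(S)=\sum_{i\in S}x_i$. The core consists of the vectors $x$ with $x(N)=v(N)$ and $x(S)\ge v(S)$ for all $S$. We call these allocations *stable*. Put $M_i=v(N)-v(N\setminus\{i\})$.

Let $N$ be the disjoint union of a nonempty clan $C$ and a set $W$ of $m$ weak players. A *monotonic clan game* satisfies:

* **(B1)** $v(S)\le v(T)$ whenever $S\subseteq T$.
* **(B2)** $v(S)=0$ unless $C\subseteq S$.
* **(B3)** $v(N)-v(N\setminus T)\ge M(T)$ for all $T\subseteq W$.

When $C=\{b\}$ it is a *Big Boss game*. By Muto et al. (1988) and Potters et al. (1989),
$$Core(N,v)=\{x\ge0:\ x(N)=v(N),\ x_i\le M_i\text{ for all }i\in W\}.$$

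A Big Boss game is determined by $v(\{b\})\ge0$ and the *loss function* $c(T)=v(N)-v(N\setminus T)$, $T\subseteq W$. The loss functions form the cone
$$c(\emptyset)=0,\qquad c\text{ monotone},\qquad c(T)\ge M(T),\quad\text{where }M_i=c(\{i\}).\tag{1}$$
The game is *total* if every subgame containing $b$ is a Big Boss game. This holds exactly when $c$ is supermodular (Voorneveld et al., 2002; Branzei et al., 2008).

For $r>0$, let $\phi^r(v)$ be the weighted Shapley value with weight $r$ for the boss and weight 1 for everyone else (Owen, 1972; Kalai and Samet, 1987). It is the expected vector of marginal contributions when players arrive at independent times in $[0,1]$. The times of weak players are uniform, and that of the boss has distribution function $x^r$. Thus $\phi^1$ is the Shapley value.

The subsets of $W$ of size $k$ form *level* $k$, and $\bar c_k$ is the average of $c$ on that level. Logarithms are natural.

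## 3 The strength of weak players in Big Boss games

**Definition 3.1.** The *strength of the weak players* in a Big Boss game $v$ is
$$\sigma(v)=\inf\{r>0:\ \phi^r(v)\in Core(N,v)\}.$$

The last $k$ arrivals are all weak with probability
$$q_k=\prod_{j=0}^{k-1}\frac{m-j}{m+r-j}.$$
Put $p_k=q_k-q_{k+1}$. Note that $q_{k+1}\le(m/r)q_k$ and $\sum_{k\ge1}q_k=m/(r+1)$.

**Proposition 3.2.** *Let $v$ be a Big Boss game. For $i\in W$,*
$$\phi_i^r=\frac1m\sum_{k=1}^m q_k\operatorname*{avg}_{T\ni i,\ |T|=k}\big[c(T)-c(T\setminus\{i\})\big],\qquad \Phi:=\phi^r(W)=\sum_{k=1}^m p_k\bar c_k.\tag{2}$$
*The allocation $\phi^r$ is stable if and only if $r\ge\sigma(v)$, and $\sigma(v)<\infty$ if all $M_i>0$. For integer $r$, replace the boss by a clan of $r$ players. The Shapley value of the resulting game is stable if and only if $r\ge\sigma(v)$.*

**Example 3.3.** Guardiola and Meca consider the game with boss 1 and
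$$v(\{1\})=56,\quad v(\{1,2\})=111,\quad v(\{1,3\})=136,\quad v(N)=140.$$
Here $M_2=4$, $M_3=29$ and $\phi_i^r=\frac{M_i}{r+1}+\frac{51}{(r+1)(r+2)}$. Hence $\sigma(v)=\sqrt{55}/2-1\approx2.71$, and it takes three veto players to make the Shapley value stable.

The *$\tau$-diagonal* of Guardiola and Meca consists of the allocations that give $\rho M_i$ to every weak player, with $0\le\rho\le1$. Put $\mu=M(W)$ and suppose $\mu>0$. Their projection formula, applied to $\phi^r$, selects the parameter $\alpha^r=\min\{1,\rho^r\}$, where
$$\rho^r=\frac{\Phi\mu+\sum_{i\in W}\phi_i^rM_i}{\mu^2+\sum_{i\in W}M_i^2}.\tag{3}$$
For $r=1$ this is their Projected Shapley Value (PSV) allocation.

## 4 Probabilistic analysis of the impact of many weak players

Fix the boss and draw $v$ uniformly from the polytope of Big Boss games with $v(N)=1$. Let $P_{m,r}$ be the probability that $\phi^r(v)$ is stable. For integer $r$, it is also the proportion, by volume, of normalized monotonic clan games with a given clan of size $r$ and $m$ weak players whose Shapley value is stable. Limits are taken as $m\to\infty$, and $r$ may depend on $m$.

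Our main result is the following.

**Theorem 4.1.** *For every real $x$,*
$$\Pr\left(\sigma(v)\le\frac{m^2}{\log m+x}\right)\longrightarrow\exp(-e^x).$$
*Equivalently, $P_{m,r}-\exp\big(-e^{m^2/r}/m\big)\to0$ uniformly in $r>0$.*

**Corollary 4.2.** *Fix $\varepsilon>0$. Draw uniformly a normalized monotonic clan game with $n$ players, of whom a given set of $m$ are weak, where $1\le m<n$. As $n\to\infty$, the probability that its Shapley value is stable tends to*
$$1\quad\text{if } m\le(1-\varepsilon)\sqrt{\tfrac12 n\log n},\qquad\qquad 0\quad\text{if } m\ge(1+\varepsilon)\sqrt{\tfrac12 n\log n}.$$

The proof compares two quantities, measured in units of $2^{-m}$. The smallest marginal contribution is asymptotically exponential with mean $1/2$. The loss caused by $k\approx\log m$ weak players is about $\frac12\binom mk$ on average, and it enters (2) with weight about $(m/r)^k/m$. Summing over $k$ gives each weak player about $e^{m^2/r}/(2m)$.

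To describe smaller weights, define
$$F_{m,r}=\frac12\sum_{k=1}^m\binom{m+1}{k}q_k,\qquad K_{m,r}=\min\Big\{k:\ \sum_{j=2}^k\binom mj\ge F_{m,r}\Big\}.$$

**Theorem 4.3.**

1. *If $r\ge1$ is fixed, then $P_{m,r}=(\kappa_r+o(1))^{2^m}$, where*
$$\kappa_r=\frac{r2^{r+1}+1}{r2^{r+1}+r+2}.$$
*In particular, $\kappa_1=5/7$ and $\kappa_2=17/20$.*
2. *If $r\to\infty$ and $r=o(m^2/\log m)$, then $-\log P_{m,r}\sim K_{m,r}F_{m,r}/m$.*

The same sum $F_{m,r}$ predicts the position of the projection, without any knowledge of the game.

**Theorem 4.4.** *Let $r\to\infty$ with $r\le2m^2/\log m$. Then, in probability,*
$$\frac{2^m\Phi}{F_{m,r}}\to1,\qquad \frac{m^2\rho^r}{2F_{m,r}}\to1.$$
*If $r=m^2/(2\log m+y)$ with $y$ fixed, then $\alpha^r\to\min\{1,e^y\}$, and the fraction of weak players with $\phi^r_i>M_i$ tends to $1-\exp(-e^y)$, both in probability.*

As the weight of the boss decreases, there are thus two transitions. Near $m^2/\log m$ the first weak player is overpaid. Near half that weight a positive fraction are overpaid, and the projection crosses the whole $\tau$-diagonal.

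The first threshold persists under decreasing returns.

**Theorem 4.5.** *Draw $v$ uniformly from the total Big Boss games with $v(N)=1$. Then $m^2/\sigma(v)-\log m$ is bounded in probability. For fixed $r\ge1$, the allocation $\phi^r$ is stable with probability*
$$\Big(\frac{r2^r}{r2^r+1}+o(1)\Big)^{2^m}.$$

It does not persist in every subclass.

**Example 4.6.** Information market games have $c(T)=\sum_{\emptyset\ne S\subseteq T}a_S$ with all $a_S\ge0$. Under the uniform distribution on the normalized games of this class, the probability of stability is exactly
$$\prod_{k=2}^m\left(1+\frac{r+1}{r}\binom{r+k}{k}^{-1}\right)^{-\binom mk}.$$
If $m/r\to x\in(0,1)$, this tends to $\exp(-x^2/(1-x))$. The strength is then only of order $m$.

## 5 Concluding Remarks

In a uniformly random Big Boss game, the strength of the weak players grows almost quadratically with their number. Their Shapley payoffs typically violate the core even against a clan much larger than they are.

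Three questions remain open. For total Big Boss games we have located the threshold but not found the limit law. When $r\sim m^2/(\gamma\log m)$ with fixed $\gamma>1$, we know that $P_{m,r}\to0$ but have not determined the rate. Finally, it would be useful to know which economic assumptions separate the nearly quadratic strength of Theorems 4.1 and 4.5 from the linear strength of Example 4.6.

## Appendix – Proofs

**Proof of Proposition 3.2.** With probability $q_k/m$, the last $k$ arrivals are weak and $i$ is the first of them. They then form a uniform $k$-set $T\ni i$, and $i$ contributes $c(T)-c(T\setminus\{i\})\ge0$. This gives the first formula in (2). Summing over $i$ gives $\Phi=\sum_k q_k(\bar c_k-\bar c_{k-1})$, which is the second.

Each $q_k$ with $k\ge1$ decreases continuously to 0 as $r$ grows, so the description of the core gives the claims about $\sigma$. Finally, the last of $r$ uniform times has distribution function $x^r$. Hence weak players receive $\phi_i^r$ in the clan game. ∎

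### Setting and tools

Put $B_k=\binom mk$, $D_k=B_2+\dots+B_k$, $D_1=0$ and $D=D_m\sim2^m$. We abbreviate $F=F_{m,r}$ and $K=K_{m,r}$, and assume that $m$ is large.

Give $v$ density proportional to $e^{-v(N)}$ on the cone of Big Boss games. Then $v/v(N)$ is uniform, and $v(N)$ has the Gamma$(2^m)$ law. Since $v(N)=v(\{b\})+c(W)$, the law $\mathbb P$ of $c$ has density proportional to $e^{-c(W)}$ on the cone (1). Stability and $\rho^r$ are invariant under scaling, so we work with $\mathbb P$. We use (2) to define $\phi^r$ and $\Phi$ for any set function.

Let $\mathbb Q_j$ have density proportional to $e^{-c(W)}$ on the monotone functions that vanish below level $j$, and put $\mathbb Q=\mathbb Q_2$. Splitting this cone according to the order of its coordinates shows that the order is a uniform linear extension. Independently of it, the sorted values are the first points of a Poisson process of rate 1. In particular, under $\mathbb Q$ the value $c(W)$ is Gamma$(D)$ and independent of $c/c(W)$.

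Under $\mathbb P$, the vector $M$ has density $G(M)/Z$ on $\mathbb R_+^m$, where
$$G(M)=\mathbb Q\big(c(T)\ge M(T)\text{ for all }|T|\ge2\big),\qquad Z=\int G.$$
Given $M$, the other values follow $\mathbb Q$ conditioned on this event.

We use three general facts.

**(P)** Marginals of log-concave functions are log-concave (Prékopa, 1973). If a log-concave $f$ is invariant under permutations of $W$, and $\bar z$ is the average of the permuted copies of $z$, then $f(\bar z+s(z-\bar z))\ge f(z)$ for $0\le s\le1$.

**(FKG)** If a density satisfies $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$, then increasing functions are nonnegatively correlated (Karlin and Rinott, 1980). This applies to $\mathbb Q_j$, also after conditioning on lower bounds for the coordinates.

**(H)** Let $z$ have density proportional to $e^{-V(z)}R(z)$ on a cone in $\mathbb R^d$. Suppose that $V\ge0$ is positively homogeneous and $R(sz)\ge R(z)$ for $0<s\le1$. Then
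$$Ee^{\theta V}\le(1-\theta)^{-d}\quad(0\le\theta<1),\qquad EV\le d.$$
Indeed, with $s=1-\theta$ we have $\int e^{-sV}R\le\int e^{-V(sz)}R(sz)\,dz=s^{-d}\int e^{-V}R$. Letting $\theta\downarrow0$ gives the bound on the mean.

**Lemma A.1.** *Let $2\le j<m$, and let $h\ge0$ be a function on the levels $j,\dots,m$.*

1. *If $h\le H$, then $\mathbb Q_j(\cdot\mid c\ge h)$ lies stochastically between $\mathbb Q_j$ and its translate by the constant $H$.*
2. *For $|T|=j$, we have $\mathbb Q_j(c(T)\le x)\le x/B_j$. The same bound holds under $\mathbb Q$ conditionally on the levels below $j$.*
3. *If $h$ is supported on level $j$, then $\prod_{|T|=j}(1-h(T)/B_j)_+\le\mathbb Q_j(c\ge h)\le e^{-\bar h_j}$.*

*Proof.* Translation shows that $\mathbb Q_j(c\ge H)=e^{-H}$, and that conditioning on this event translates the law by $H$. Two applications of (FKG) give part 1.

A set $T$ of size $j$ is a minimal element. Swapping it with its predecessor in a linear extension shows that the probability that it has rank $i$ is nonincreasing in $i$. By symmetry, this probability is $1/B_j$ for $i=1$. The expected number of Poisson points in $[0,x]$ is $x$, which proves the first bound in part 2. Conditioning $\mathbb Q$ on the lower levels gives $\mathbb Q_j$ conditioned on lower bounds, so part 1 gives the second.

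The lower bound in part 3 follows from part 2 and (FKG). The upper bound is (P) applied to $h\mapsto\mathbb Q_j(c\ge h)$. ∎

Using the constant bound $\mu$, and then only the constraints on pairs, we get $e^{-\mu}\le G(M)\le e^{-2\mu/m}$. Therefore
$$1\le Z\le(m/2)^m.\tag{4}$$

### The levels of a random monotone function

Let $L_T$ be the maximum of $c$ on the proper subsets of $T$, and $U_T$ its minimum on the proper supersets. Bars again denote level averages.

**Lemma A.2.** *Let $2\le j$ and $j+2\le j'\le m$. Put*
$$V=\bar L_{j+1}+c(W)-\bar c_{j'},\qquad d=D_j+D_{m-1}-D_{j'-1}.$$
*Under $\mathbb Q$, we have $Ee^{\theta V}\le(1-\theta)^{-d}$ for $0\le\theta<1$, and $EV\le d$.*

*Proof.* Let $z\in\mathbb R^d$ consist of $c(T)$ for $2\le|T|\le j$ and of $y_T=c(W)-c(T)$ for $j'\le|T|<m$. Put $y_W=0$.

For vectors $h$ on level $j+1$ and $y$ on level $j'$, let $Y(h,y)$ be the integral of $e^{-t}$ over $t$ and over the monotone functions on levels $j+1,\dots,j'-1$ that satisfy
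$$c(T)\ge h_T\quad(|T|=j+1),\qquad c(S)\le t-y_T\quad(S\subset T,\ |T|=|S|+1=j').$$
The density of $z$, on its cone, is proportional to $Y(L,y)$.

The function $R(h,y)=e^{\bar h+\bar y}Y(h,y)$ is log-concave and invariant under permutations. By translation, it is unchanged when a constant is added to $h$ or to $y$. So (P) gives $R(sh,sy)\ge R(h,y)$. Since $L$ is positively homogeneous in $z$, (H) applies. ∎

Taking $j'=m$ and using $\bar c_k\le\bar L_{k+1}$, we obtain under $\mathbb Q$
$$E\bar L_{k+1}\le D_k\quad(1\le k\le m-2),\qquad E\bar c_k\le D_k\quad(1\le k\le m).\tag{5}$$
The case $k=1$ is trivial. For $k\ge m-1$, every $k$-set has rank at most $D_k$.

For fixed $0<\varepsilon<1/10$ and $j=\lceil(\frac12+\varepsilon)m\rceil$, we also have, in $\mathbb Q$-probability,
$$\bar c_{m-j}/c(W)\to0,\qquad \min_{|T|\ge j}c(T)/c(W)\to1.\tag{6}$$
The first limit follows from (5). For the second, Lemma A.2 applied to the levels $2$ and $j$ shows that $c(W)-c(T)$ has mean $o(D/m)$ when $|T|=j$. This nonnegative variable exceeds twice its mean with probability at most $1/2$. Its survival function is log-concave, so it exceeds $4m$ times its mean with probability at most $4^{-m}$. A union bound finishes the argument.

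For $0\le\theta\le1$, let $\mathbb Q^\theta$ be $\mathbb Q$ reweighted by $e^{-\theta\Phi}$. Fix $2\le k<m$ and condition on all levels except $k$. The values $c(T)$, $|T|=k$, are then independent, with densities proportional to $e^{-\theta p_kx/B_k}$ on $[L_T,U_T]$. Let $1/\ell_T$ be the density at $L_T$. When $\theta=0$, we have $\ell_T=U_T-L_T$.

**Lemma A.3.** *Under $\mathbb Q^\theta$, for $|T|=k$ with $2\le k<m$,*
$$E[1/\ell_T]\le\frac{1+\theta q_k}{B_k},\qquad E[U_T-c(T)]\ge E[c(T)-L_T]\ge\frac{E\ell_T}2\ge\frac{B_k}{2(1+\theta q_k)}.\tag{7}$$
*For $2\le k\le m-2$ and $0<\varepsilon<1$,*
$$(1-\varepsilon)E[\bar U_k-\bar c_k]\le E[\bar L_{k+1}-\bar c_k]+\frac{E\bar\ell_{k+1}}{\varepsilon^2(m-k)}.\tag{8}$$

*Proof.* Conditionally, the gap $c(T)-L_T$ has a nonincreasing log-concave density that starts at $1/\ell_T$. So it exceeds $x$ with probability at most $e^{-x/\ell_T}$. Its mean is at least $\ell_T/2$ and at most half the length of the interval.

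Adding $x$ to every value on levels $k,\dots,m$ maps the cone onto the event that all gaps on level $k$ are at least $x$. Hence
$$e^{-(1+\theta q_k)x}\le E\exp\Big(-x\sum_{|T|=k}1/\ell_T\Big).$$
Subtract both sides from 1, divide by $x$, and let $x\downarrow0$. This gives $E\sum_T1/\ell_T\le1+\theta q_k$. Symmetry and Jensen's inequality complete (7).

For (8), fix $S$ of size $k$ and condition on all levels except $k+1$. Among the $d=m-k$ sets $T$ covering $S$, select the $t=\lceil\varepsilon d\rceil$ with smallest $L_T$. The $d$ numbers $L_T-c(S)$ are nonnegative, so each selected one is at most their average divided by $1-\varepsilon$. The least gap among the selected sets has conditional mean at most
$$\Big(\sum_{\rm selected}1/\ell_T\Big)^{-1}\le\frac1{t^2}\sum_{\rm selected}\ell_T\le\frac1{\varepsilon^2d^2}\sum_{T\text{ covers }S}\ell_T.$$
The conditional mean of $U_S-c(S)$ is at most the sum of these two bounds. Taking expectations gives (8). ∎

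Now take $\theta=0$ and $2\le k\le3m/4$. By (5) and (7), $E\bar\ell_{k+1}\le2D_{k+1}$. Also $D_{k+1}/(m-k)\le4D_k/k$. Apply (8) with $\varepsilon=k^{-1/3}$, and use $2E\bar c_k=E\bar L_k+E\bar U_k$. This yields
$$E\bar U_k\le\big(1+O(k^{-1/3})\big)D_k,\qquad E\bar c_k\le\big(1+O(k^{-1/3})\big)\frac{D_{k-1}+D_k}2.\tag{9}$$

Suppose that $k\to\infty$ and $k=o(m)$, so that $D_k\sim B_k$. By (7) and (9), the variable $u=\ell_T/B_k$ satisfies $Eu\le1+o(1)$ and $E[1/u]\le1$. Therefore
$$(E|u-1|)^2\le Eu\cdot E[u+1/u-2]\to0.$$
Moreover, $EL_T=o(B_k)$ by (5). Write $c(T)=L_T+\ell_T\xi_T$. Then the $\xi_T$, $|T|=k$, are independent and uniform on $[0,1]$, and
$$E_{\mathbb Q}|c(T)-B_k\xi_T|=o(B_k).\tag{10}$$

### The critical window

Let $\mathbb P'$ be defined like $\mathbb P$, but with $c(T)\ge M(T)$ imposed only on pairs. Adding $x$ on level 1 and $2x$ on all higher levels gives the exact identity
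$$\mathbb P'(\min_iM_i\ge x)=e^{-2x}.\tag{11}$$
Let $\Pi$ be the law of $m$ independent exponential variables with mean $m/2$.

**Lemma A.4.** *Under $\mathbb P'$, the density of $M$ with respect to $\Pi$ is bounded by an absolute constant $C_0$. The total variation distance between $\mathbb P$ and $\mathbb P'$ tends to 0.*

*Proof.* The density is $R/E_\Pi R$, where
$$R(M)=e^{2\mu/m}\,\mathbb Q\big(c(\{i,j\})\ge M_i+M_j\text{ for all pairs}\big).$$
By Lemma A.1(3), $R\le1$. The event $\sum_iM_i^2\le m^3$ has $\Pi$-probability at least $1/2$. On this event, the same lemma and the inequality $\log(1-x)\ge-x-x^2$ for $0\le x\le1/2$ give
$$\log R\ge-B_2^{-2}\sum_{i<j}(M_i+M_j)^2\ge-16.$$
This proves the first claim. In particular, the event $\mathcal E=\{\max_iM_i\le m\log m\}$ has $\mathbb P'$-probability tending to 1.

The law $\mathbb P$ is $\mathbb P'$ conditioned on the remaining constraints. By Lemma A.1(1), it suffices to show that, with $\mathbb Q$-probability tending to 1, every $T$ with $|T|\ge3$ has $c(T)\ge|T|\,m\log m$.

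Put $H=m\log^3m$ and $a=H/B_2$. By inclusion–exclusion and Lemma A.1(2,3), two given pairs both have value at most $H$ with probability at most $2a-1+e^{-2a}\le2a^2$. (Chan and Pak (2024) prove a related bound for two minimal elements.) Conditioning on level 2 and using Lemma A.1(2), the expected number of triples with value at most $H$ is at most
$$B_3\cdot2a^2\cdot H/B_3=o(1).$$
This handles $3\le|T|\le\log^2m$. A larger set has rank at least $2^{|T|}-|T|-1\ge m^3$, and the $m^3$-th Poisson point exceeds $m^2\log m$ with probability tending to 1. ∎

**Lemma A.5.** *Put $\lambda=m^2/r$, and suppose $\frac12\log m\le\lambda=O(\log m)$. Then $F\sim e^\lambda/2$. Uniformly in $i$ and in $M\in\mathcal E$,*
$$E_{\mathbb P'}\big[\,|m\phi_i^r-e^\lambda/2|\ \big|\ M\big]=o(e^\lambda).$$
*Given such an $M$, the variable $m\phi_i^r$ is stochastically dominated by a variable $X$ whose law does not depend on $M$ or $i$, and $E|X-e^\lambda/2|=o(e^\lambda)$.*

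*Proof.* We have $q_kB_k\le\lambda^k/k!$, and the ratio of the two sides tends to 1 uniformly for $k\le2\lambda$. Thus $\sum_kq_kB_k\sim e^\lambda$, and the terms outside $[\lambda/2,2\lambda]$ contribute $o(e^\lambda)$. Since $q_{k+1}\le(m/r)q_k$ and $m/r\to0$, both $\sum_kq_kB_{k-1}$ and $\sum_kq_kD_{k-1}$ are $o(e^\lambda)$. In particular, $F\sim e^\lambda/2$.

Write $m\phi_i^r=q_1M_i+X_i-X_i'$, where
$$X_i=\sum_{k\ge2}q_k\operatorname*{avg}_{T\ni i,\,|T|=k}c(T),\qquad X_i'=\sum_{k\ge2}q_k\operatorname*{avg}_{T\ni i,\,|T|=k}c(T\setminus\{i\}).$$
Use (10) for $k\in[\lambda/2,2\lambda]$ and (5) for the other $k$. This gives $E_{\mathbb Q}|X_i-e^\lambda/2|=o(e^\lambda)$.

Given $M\in\mathcal E$, Lemma A.1(1) applies with $H=2m\log m$, and $H\sum_{k\ge1}q_k\le2\lambda\log m=o(e^\lambda)$. So $X_i$ lies stochastically between its $\mathbb Q$-law and the translate of that law by $2\lambda\log m$. Furthermore,
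$$E[X_i'\mid M]\le\sum_{k\ge2}q_k(D_{k-1}+H)=o(e^\lambda),\qquad q_1M_i\le\lambda\log m.$$
Both claims follow, with $X$ distributed as $X_i+3\lambda\log m$ under $\mathbb Q$. ∎

**Proof of Theorem 4.1.** Let $\lambda=\log m+x$ and $a=e^x/2$, and fix $0<\varepsilon<a$. By Lemma A.4 we may work under $\mathbb P'$ and discard the complement of $\mathcal E$.

Suppose $\min_iM_i<a-\varepsilon$. Condition on $M$ and apply Lemma A.5 to a minimizing player. That player has $\phi_i^r>M_i$ with probability tending to 1. By (11), $\limsup P_{m,r}\le e^{-2(a-\varepsilon)}$.

In the other direction, each $M_i$ has density at most $2C_0/m$. Hence
$$\mathbb P'\big(\mathcal E,\ \exists i:\ a+\varepsilon\le M_i<\phi_i^r\big)\le2C_0\int_{a+\varepsilon}^\infty\Pr(X/m>t)\,dt\le2C_0E|X/m-a|\to0.$$
By (11), $\liminf P_{m,r}\ge e^{-2(a+\varepsilon)}$. Now let $\varepsilon\downarrow0$. The convergence is uniform because $P_{m,r}$ is monotone in $r$, while the limit is continuous in $x$ and runs from 1 to 0. ∎

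**Proof of Corollary 4.2.** Put $r=n-m$. For bounded $m$, use that $\sigma<\infty$ almost surely. Along sequences with $m\to\infty$, the quantity $m^2/r-\log m$ tends to $-\infty$ in the first range and to $+\infty$ in the second. Apply Theorem 4.1. ∎

### Below the window

**Lemma A.6.** *Let $r\to\infty$ with $r=o(m^2/\log m)$. Then $F$ grows faster than every power of $m$, and $F=o(D)$. Moreover, uniformly for $0\le\theta\le1$,*
$$E_{\mathbb Q}\Phi\le(1+o(1))F,\qquad E_{\mathbb Q}e^{-\theta\Phi}\le e^{-(1-o(1))\theta F}.$$

*Proof.* Since $F$ decreases in $r$, the growth claim follows from Lemma A.5. The bound $q_k\le m/(rk)$ gives $F=o(D)$.

To bound $E\Phi=\sum_kp_kE\bar c_k$, use (9) for $k\le3m/4$, and $E\bar c_k\le D\sim D_{k-1}$ for larger $k$. Bounded values of $k$ contribute only a power of $m$. Summation by parts gives $\sum_kp_k(D_{k-1}+D_k)/2\le F$, which proves the first inequality.

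Under $\mathbb Q^\theta$, write $\bar c_k-\bar c_{k-1}=(\bar L_k-\bar c_{k-1})+(\bar c_k-\bar L_k)$. Apply (8) with $\varepsilon=m^{-1/3}$, and then (7). Uniformly for $3\le k\le3m/4$,
$$E[\bar c_k-\bar c_{k-1}]\ge(1-o(1))\,E\big[(\bar U_{k-1}-\bar c_{k-1})+(\bar c_k-\bar L_k)\big]\ge(1-o(1))\frac{B_{k-1}+B_k}{2(1+q_{k-1})}.$$

Put $t_k=q_k\binom{m+1}k$, so that $2F=\sum_kt_k$. The terms with $k\le2$ are negligible. So are those with $k>3m/4$, because $q_k$ decreases. For fixed $\delta>0$, the terms with $q_{k-1}>\delta$ have $k\le1+m/(r\delta)$, and they are negligible too:

* If $r\ge m$, these $k$ are bounded.
* If $r<m$, they are $o(m)$, while $t_{k+1}\ge2t_k$ for all $k\le m/10$.

Thus $E_{\mathbb Q^\theta}\Phi\ge(1-o(1))F$ uniformly in $\theta$. This mean equals $-\frac{d}{d\theta}\log E_{\mathbb Q}e^{-\theta\Phi}$, and integration finishes the proof. ∎

Put $\beta_j=\frac1m\sum_{k=1}^jq_k=\frac1m\sum_kp_k\min\{k,j\}$.

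**Lemma A.7.** *Let $0<\varepsilon<1/10$, $x\ge m/\varepsilon$ and $2\le j\le m$. Then*
$$P_{m,r}\ge\Big(\frac{\varepsilon}{m^2}\Big)^me^{-jx/m}\ \mathbb Q\Big(\Phi\le(1-2\varepsilon-\beta_j)x,\ \ \min_{|T|\ge j}c(T)\ge(1-j/m)x\Big).$$

*Proof.* Under $\mathbb P$, the vector $z=(M_i-\phi_i^r)_{i\in W}$ has a log-concave density that is invariant under permutations. Stability means $z\ge0$. If $\Phi\le(1-\varepsilon)\mu$, then $\bar z\ge\varepsilon\mu/m$ and $\bar z-z_i\le2\mu$. With $s=\varepsilon/(2m)$, the map $z\mapsto\bar z+s(z-\bar z)$ sends every such vector into the nonnegative orthant. It has Jacobian $s^{m-1}$ and, by (P), does not decrease the density. Hence
$$P_{m,r}\ge s^m\,\mathbb P(\Phi\le(1-\varepsilon)\mu).$$

Take $c'$ in the $\mathbb Q$-event of the statement and $M\in[x/m-1,x/m]^m$. For $|T|\ge2$, put $c(T)=c'(T)+\frac xm\min\{|T|,j\}$. Then $c$ satisfies (1), and
$$\Phi(c)\le\Phi(c')+\beta_jx\le(1-2\varepsilon)x\le(1-\varepsilon)\mu.$$
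The translation multiplies the density by $e^{-jx/m}$, and the box for $M$ has volume 1. The bound on $Z$ in (4) completes the proof. ∎

**Proof of Theorem 4.3(1).** For fixed $r$ we have $q_{\lfloor xm\rfloor}\to(1-x)^r$. Put
$$a=2^{-r},\qquad\beta=\int_0^{1/2}(1-x)^r\,dx=\frac{1-2^{-r-1}}{r+1}.$$
Then $\kappa:=\kappa_r=(1-\beta)/(1-\beta+a/2)$, and $a/(1-\beta)\le4/5$ because $r\ge1$. Fix a small $\varepsilon>0$, and let $j'=\lceil(\frac12+\varepsilon)m\rceil$ and $j=m-j'$.

*Upper bound.* By (1), $\bar c_k\ge k\mu/m$ for all $k$. Stability therefore implies
$$\mu\ge\Phi\ge\beta_j\mu+q_{j'}(\bar c_{j'}-j\mu/m).$$
It follows that
$$\bar c_j\ge j\mu/m\ge\gamma\,\bar c_{j'},\qquad\text{where }\gamma=\frac{q_{j'}\,j/m}{1-\beta_j+q_{j'}\,j/m}.$$
So the variable $V$ of Lemma A.2 satisfies $V\ge\gamma c(W)$. Under $\mathbb Q$ this event is independent of $c(W)$. If its probability is $\eta$, then for $0<\theta<1$,
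$$\eta(1-\theta\gamma)^{-D}\le Ee^{\theta V}\le(1-\theta)^{-d},\qquad d=o(D).$$
Since $M\in[0,c(W)]^m$ and $Z\ge1$, we have $P_{m,r}\le\eta\,E_{\mathbb Q}[c(W)^m]\le\eta(D+m)^m$. Let $m\to\infty$, then $\theta\uparrow1$ and $\varepsilon\downarrow0$. As $1-\gamma\to\kappa$, we obtain $\limsup D^{-1}\log P_{m,r}\le\log\kappa$.

*Lower bound.* By (6), with $\mathbb Q$-probability tending to 1,
$$\Phi\le(q_j+\varepsilon)c(W),\qquad\min_{|T|\ge j'}c(T)\ge c(W)/2.$$
Independently of this event, $c(W)\in[\kappa D-1,\kappa D]$ with probability $\exp\{D(\log\kappa+1-\kappa+o(1))\}$. Put
$$x=\kappa D\,\frac{q_j+\varepsilon}{1-2\varepsilon-\beta_{j'}}.$$
For small $\varepsilon$ we have $x\le\kappa D-1$. So these two events together imply the event of Lemma A.7, with $j'$ in place of $j$. As $m\to\infty$ and then $\varepsilon\downarrow0$,
$$\frac{j'x}{mD}\to\frac{\kappa a}{2(1-\beta)}=1-\kappa.$$
Hence $\liminf D^{-1}\log P_{m,r}\ge\log\kappa$. ∎

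**Proof of Theorem 4.3(2).** Lemma A.6 gives $K\to\infty$, $K\le m/2$ and $m\log m=o(F/m)$. Fix $0<\varepsilon<1/10$ and put $d=\lfloor\varepsilon K/2\rfloor$.

*Upper bound.* Let $j=K-2d$. For $k<K-d$,
$$B_{k+1}/B_k\ge\zeta:=\frac{m-K+d}{K-d}\ge\max\Big\{1+\frac\varepsilon2,\ \frac m{2K}\Big\}.$$
Considering $K\le m^{1/3}$ and $K>m^{1/3}$ separately, we see that $\zeta^d/m\to\infty$. Thus $D_j\le\zeta^{-d}D_{K-d}=o(F/m)$.

By Lemma A.2,
$$G(M)\le\mathbb Q(\bar c_j\ge j\mu/m)\le\varepsilon^{-D_j}e^{-(1-\varepsilon)j\mu/m}.$$
Stability implies $\Phi\le\mu$, and setting level 1 to zero only lowers $\Phi$. For given $M$, the event $\Phi\le\mu$ is decreasing, while the event defining $G$ is increasing. With $\theta=(1-2\varepsilon)j/m$, (FKG), (4) and Markov's inequality give
$$P_{m,r}\le\int G(M)\,\mathbb Q(\Phi\le\mu)\,dM\le\varepsilon^{-D_j}\Big(\frac m{\varepsilon j}\Big)^mE_{\mathbb Q}e^{-\theta\Phi}.$$
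By Lemma A.6, $-\log P_{m,r}\ge(1-3\varepsilon-o(1))KF/m$.

*Lower bound.* Put $x=(1+5\varepsilon)F$. For every $j$ we have $\beta_j\le1/(r+1)\to0$. Lemma A.6 and Markov's inequality therefore give $\mathbb Q(\Phi\le(1-2\varepsilon-\beta_j)x)\ge\varepsilon$. We now find $j\le(1+6\varepsilon)K$ such that $\min_{|T|\ge j}c(T)\ge x$ with $\mathbb Q$-probability tending to 1.

If $K\ge(\frac12-\varepsilon)m$, take $j=\lceil(\frac12+\varepsilon)m\rceil$, and use (6) and $x=o(D)$.

Otherwise take $j=K+2d$, and now put $\zeta=(m-j)/j\ge1+\varepsilon$. Then $B_{k+1}\ge\zeta B_k$ for $k<j$, so $x\le2D_K\le4B_K/\varepsilon$. Hence $x/B_k\le\zeta^{-d/2}$ for $K+d<k\le j$. Apply Lemma A.1(2) successively along a chain ending at a given $j$-set. The expected number of $j$-sets with value at most $x$ is then at most
$$B_j\,\zeta^{-d^2/2}\le\big(e(1+\zeta)\big)^j\zeta^{-d^2/2}\to0,$$
because $d^2/j\to\infty$.

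Lemma A.7 now gives $-\log P_{m,r}\le(1+O(\varepsilon))KF/m$. Let $\varepsilon\downarrow0$ in both bounds. ∎

**Proof of Theorem 4.4.** We may work under $\mathbb P'$ and on $\mathcal E$. By passing to subsequences, we may assume that either Lemma A.5 or Lemma A.6 applies.

In the first case, $\Phi/F\to1$ in probability by averaging over $i$. In the second case, the exponential bound gives $\mathbb Q(\Phi\le(1-\varepsilon)F)\to0$. With the bound on the mean, this yields $\Phi/F\to1$ in $\mathbb Q$-probability. Lemma A.1(1) transfers the limit to $\mathbb P'$, with an additive error of at most $2m\log m=o(F)$. Dividing by $v(N)\sim2^m$ proves the first claim.

By Lemma A.4 and the law of large numbers under $\Pi$, in probability $2\mu/m^2\to1$ and the empirical law of the numbers $2M_i/m$ tends to the standard exponential law. Since $\max_iM_i/\mu\to0$, formula (3) gives $\rho^r\sim\Phi/\mu\sim2F/m^2$.

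If $\lambda=2\log m+y$, then $2F/m^2\to e^y$. Lemma A.5 also shows that $\frac1m\sum_i|2\phi_i^r/m-e^y|\to0$ in probability. Comparing with the empirical law of the $2M_i/m$ proves the last claim. ∎

### Total Big Boss games

**Proof of Theorem 4.5.** Write $c(T)=M(T)+g(T)$. The game is total exactly when $M\ge0$ and $g$ lies in the cone of supermodular functions that vanish on levels 0 and 1. Every such $g$ is nonnegative and monotone. Under the density proportional to $e^{-c(W)}$, the $M_i$ are independent standard exponentials, independent of $g$. Stability means $M_i\ge(1+1/r)\phi_i^r(g)$ for all $i$. Its probability is therefore
$$E\exp\{-(1+1/r)\Phi(g)\}.\tag{12}$$

The *slacks of level $k$* are the numbers
$$g(S\cup\{i,j\})-g(S\cup\{i\})-g(S\cup\{j\})+g(S)\ge0,$$
where $|S|=k-1$ and $i,j\notin S$ are distinct. For $1\le k<m$, let $y_k$ be $m-k$ times their average. Summation by parts gives
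$$g(W)=\sum_ky_k,\qquad\Phi(g)=\sum_ka_ky_k,\qquad a_k=\frac1{m-k}\sum_{j>k}q_j.$$

Give $g$ density proportional to $\exp(-\sum_k\omega_ky_k)$, with arbitrary $\omega_k>0$. We claim that, for $2\le t\le m$,
$$E\sum_k\omega_ky_k=D,\qquad E\sum_{k<t}\omega_ky_k\le D_t,\qquad E\sum_{k>m-t}\omega_ky_k\le D_t.\tag{13}$$

The full sum is Gamma$(D)$. For $t<m$, the restriction $z$ of $g$ to levels $2,\dots,t$ has density proportional to $e^{-V}R$ on its cone. Here $V=\sum_{k<t}\omega_ky_k$, and $R$ integrates the remaining exponential factor over the higher values, subject to the slacks of level at least $t$ being nonnegative.

The function $R$ is log-concave and invariant under permutations. It is unchanged when a function of $|T|$ is added to $z$, since that function can be extended affinely from levels $t-1$ and $t$. So (P) and (H) give the second relation in (13).

For the third, replace $g$ by $T\mapsto g(W\setminus T)$ and subtract the affine function that agrees with it on levels 0 and 1. This linear involution of the cone exchanges the slacks of levels $k$ and $m-k$.

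*Fixed $r$.* Take $\omega_k=1+\theta a_k$. By (13), all but $o(D)$ of $E\sum_k\omega_ky_k$ comes from $|k-m/2|\le m^{2/3}$. In that range $a_k\to a^*=2^{-r}/(r+1)$. Thus
$$E\Phi=(1+o(1))\frac{Da^*}{1+\theta a^*}$$
uniformly for $0\le\theta\le2$. Integrating over $0\le\theta\le1+1/r$ shows that minus the logarithm of (12) is asymptotic to $D\log(1+2^{-r}/r)$, as claimed.

*The threshold.* Take all $\omega_k=1$, and let $\lambda=m^2/r=\log m+x$. By (13) and the estimates at the start of the proof of Lemma A.5,
$$E\Phi(g)\le\sum_k\frac{2q_{k+1}D_{k+1}}{m-k}=O(e^\lambda/m)=O(e^x).$$
The terms with $k>m/2$ are negligible here, because $q_k\le(m/r)^k$. Thus (12) is at least $1-O(e^x)$.

For the opposite bound, fix $T$ with $2\le|T|=k<m$. Given all other values, $g(T)$ is uniform on a subinterval of $[0,\infty)$, of length $\ell$ say. Its distance to the upper endpoint is the least slack of level $k$ that involves it.

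Adding the function $S\mapsto s(|S|-k)_+$ to $g$ shows that the least slack of level $k$ is exponential with rate $m-k$. Two distinct slacks of this level are linearly independent, so both are below $s$ with probability $O(s^2)$ as $s\downarrow0$, for fixed $m$. Each slack involves two $k$-sets. Consequently
$$B_k\,E\min\{1,s/\ell\}\le2(m-k)s+O(s^2).$$
It follows that $E[1/\ell]\le2m/B_k$, and hence $\Pr(g(T)\le\delta B_k/m)\le2\delta$.

Now $\Phi(g)=\sum_Tp_{|T|}\,g(T)/B_{|T|}$ and $\sum_{2\le k<m}p_kB_k\sim e^\lambda$. Weight each set $T$ by $p_{|T|}$, and apply Markov's inequality to the total weight of the sets with $g(T)\le\delta B_{|T|}/m$. With probability at least $1-4\delta$, we get $\Phi(g)\ge\delta e^x/3$. So (12) is at most $4\delta+\exp(-\delta e^x/3)$ for large $m$.

Letting $x\to-\infty$ in the lower bound, and $x\to+\infty$ followed by $\delta\downarrow0$ in the upper bound, proves boundedness in probability. ∎

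**Proof of the claims in Example 4.6.** Under the density proportional to $e^{-c(W)}$, the $a_S$ are independent standard exponentials and $M_i=a_{\{i\}}$. So (12) holds for this class too. A given $k$-set arrives entirely after the boss with probability $\binom{r+k}k^{-1}$. Hence
$$\Phi(g)=\sum_{|S|\ge2}a_S\binom{r+|S|}{|S|}^{-1},$$
which gives the product formula. The ratio $\binom mk/\binom{r+k}k$ is at most $(m/r)^k$ and tends to $x^k$. By dominated convergence, the logarithm of the product tends to $-\sum_{k\ge2}x^k=-x^2/(1-x)$. ∎
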